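\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[numbers]{natbib}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\Hs}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Agnostic Learning on Distributions with Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Kothari showed that agnostic learning can be easy on a distribution where polynomial regression fails: on symmetric distributions, one can use a separate polynomial on each Hamming layer. We study distributions in which the quantities that play the role of the layer are hidden from the learner.

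We prove that halfspaces are agnostically learnable, with error $\opt+\eps$ and in time $n^{\poly(1/\eps)}$, on every image of a Gaussian under a polynomial map of constant degree. The map is unknown, may have any number of inputs, and need not be generic or well conditioned. Already for the cube of a single Gaussian, no polynomial of any degree approximates a halfspace. The best previous bound that we know for cubic maps is $2^{\tilde O(\sqrt n)}$.

The same method gives polynomial-time approximation schemes for halfspaces on anti-concentrated distributions produced by any Gaussian generator of bounded average sensitivity, and for disjunctions on a broad class of infinite mixtures of product distributions. In each case we construct a small approximating basis that depends on the hidden model. We then show that a semidefinite program can take advantage of this basis without computing it.
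\end{abstract}

\section{Introduction}

An agnostic learner receives examples with arbitrary labels and must predict almost as well as the best function in a fixed class. If the distribution of the points is unrestricted, no efficient algorithm is known even for very simple classes. At constant excess error, the best published bounds that we know are $2^{\tilde O(n^{1/3})}$ for disjunctions \cite{DKR} and $2^{O(n/\log\log n)}$ for halfspaces on the Boolean cube \cite{EH}. A central question is therefore which distributions allow efficient learning.

Most known answers come from $\ell_1$ polynomial regression \cite{KKMS}. For halfspaces it succeeds on log-concave distributions, and more generally under subexponential tails and anti-concentration \cite{KKM}. Recent results on learning under graphical models also use low-degree polynomials \cite{CGMV,FYYZ}. On product and Gaussian distributions, polynomial regression is essentially optimal among statistical query algorithms \cite{DFTWW,DKPZ}. It breaks down when the tails are heavier than exponential \cite{BS}. Other methods can then reach error $O(\opt)+\eps$ under regularity assumptions \cite{DKTZ}, but this falls short of $\opt+\eps$.

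Feldman and Kothari \cite{FK} showed that the failure of polynomials need not indicate hardness. They found a symmetric distribution on $\{0,1\}^n$ on which a disjunction requires degree $\Omega(\sqrt n)$. They nevertheless learned disjunctions on all symmetric distributions in time $n^{O(\log(1/\eps))}$, by multiplying the monomials by the indicators of the Hamming layers.

Their remedy depends on two features of symmetric distributions. One statistic, the weight, accounts for the heavy tails of all concepts at once. Moreover, the learner can read this statistic off the example. Latent variable models have neither feature. Suppose that $x=G(z)$, where $z$ is a hidden Gaussian vector and $G$ is an unknown cubic map. The scale of $\ip wx$ is governed by the derivatives of $\ip w{G(z)}$. These depend on the concept $w$, and they are not observed. Recovering the model first is not a promising route. The known algorithms for learning polynomial maps require smoothed instances or further structure \cite{CLLZ}, and even very simple neural generators are hard to learn with statistical queries \cite{CLL}.

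\subsection{Our Results}

We show that the learner does not need to see the layers, or to know the model.

\begin{theorem}\label{th:main}
For every $d\ge1$ there is an algorithm that agnostically learns halfspaces on $\R^n$ with excess error $\eps$ whenever the points are distributed as $G(z)$, where $z$ is a standard Gaussian in $\R^N$ and $G:\R^N\to\R^n$ is a polynomial map of degree at most $d$. The algorithm is given neither $G$ nor $N$. It runs in time $n^{t}$, where $t=(2/\eps)^{2^{O(d)}}$.
\end{theorem}

For fixed $d$ the exponent is polynomial in $1/\eps$. Statistical query algorithms need such an exponent even for $d=1$ \cite{DKPZ}. For fixed $d\ge3$ and $\eps$, the best earlier bound that we know is $2^{\tilde O(\sqrt n)}$, even if $G$ is given. It follows by whitening the data and applying the margin-based algorithm of \cite{SSS}. Kane's results \cite{Kane1,Kane2} approximate $\sign\ip w{G(z)}$ by low-degree polynomials in $z$, but the learner has no access to $z$. Polynomials in $x$ do not suffice.

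\begin{theorem}\label{th:lower}
If $x=z^3$ for a standard Gaussian $z\in\R$, then $\E|\sign(x)-q(x)|\ge1/\sqrt2$ for every polynomial $q$.
\end{theorem}

The phenomenon behind Theorem~\ref{th:lower} is known \cite{Berg,BS}. We include a short proof with an explicit witness.

To prove Theorem~\ref{th:main}, we approximate the halfspace by a polynomial in its \emph{weight vector} $w$. The coefficients of this polynomial are complicated functions of the hidden variables, and they form our basis. The construction starts from the $d$-th derivative of $\ip w{G(z)}$, which does not depend on $z$, and recovers the lower derivatives one at a time. An approximate inverse of the gradient turns a bounded quantity into a subgaussian one. A Chebyshev polynomial then makes it bounded again. Each step preserves polynomial dependence on $w$, and each estimate has a sum-of-squares proof.

The algorithm maximizes a relaxation of the accuracy over pseudo-distributions on $w$. A pseudo-distribution could cheat by claiming to classify a point correctly under both labels. The hidden polynomial shows that this can happen on only a small fraction of the points. The algorithm never needs to find this polynomial, because its constraints range over all polynomials of low degree.

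Several ingredients come from earlier work. Bounding the probability of a set from moments by semidefinite programming is standard \cite{Las,BP}. Kothari, Steinhardt and Steurer \cite{KSS} used the Poincar\'e inequality to certify moment bounds by sums of squares. Induction on derivatives is the usual route to higher-order concentration \cite{AW}, and Lemma~\ref{lem:integrate} uses Moser's method of testing an elliptic equation against powers of its solution \cite{Moser}. Bounds on the moments of $\ip wx$ do not settle our problem, since by Theorem~\ref{th:lower} even exact moments leave the sign undetermined. The new step is to alternate integration with clipping inside the sum-of-squares proof.

The method also applies to disjunctions. Let $z$ be an arbitrary hidden variable, and let the bits of $x\in\{0,1\}^n$ be independent given $z$. For a literal $\ell$, put $\rho_\ell(z)=\pr[\ell(x)=1\mid z]$ and $\mu_\ell=\E\rho_\ell$. We call the distribution of $x$ a \emph{$\kappa$-moderate mixture} if
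\[
\E(\rho_\ell/\mu_\ell)^4\le\kappa\quad\text{and}\quad\E(\mu_\ell/\rho_\ell)\le\kappa
\qquad\text{for every literal with }\mu_\ell>0.
\]

\begin{theorem}\label{th:disj}
Disjunctions are agnostically learnable on every unknown $\kappa$-moderate mixture in time $n^{\poly(\kappa/\eps)}$.
\end{theorem}

The condition concerns one bit at a time. It does not restrict the number of components or the dependence among the biases, and it allows the number of satisfied literals to have a power-law tail. For example, suppose that the log-odds of bit $i$ is $a_i+\xi_i(z)$, where $a_i$ is arbitrary and $\E e^{4|\xi_i|}\le B$. Then the condition holds with $\kappa=B^2$.

\subsection{Applications}

Polynomial images are closed under polynomial feature maps, so Theorem~\ref{th:main} extends to richer classes.

\begin{corollary}\label{cor:ptf}
For fixed $d,k,r$ and $\eps$, Boolean functions of $r$ polynomial threshold functions of degree $k$ are agnostically learnable in polynomial time on the distributions of Theorem~\ref{th:main}.
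\end{corollary}

The generator need not be a polynomial. Say that a square-integrable, weakly differentiable map $G$ has \emph{average sensitivity} at most $K$ if, for a standard Gaussian $z$,
\[
\E|\nabla_z\ip w{G(z)}|^2\le K\Var\ip w{G(z)}\qquad\text{for every }w.
\]
This includes neural generators whose average squared Jacobian is bounded relative to the output covariance. It also includes arbitrary linear images of i.i.d.\ log-normal variables, or of i.i.d.\ Student variables of finite variance. Let $\opt_\gamma$ be the least error of a halfspace when a point also counts as an error if the defining affine form is smaller in absolute value than $\gamma$ times its root mean square.

\begin{corollary}\label{cor:sens}
For fixed $K,\gamma$ and $\eps$, a polynomial-time algorithm achieves error $\opt_\gamma+\eps$ whenever the points come from an unknown generator of average sensitivity at most $K$.
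\end{corollary}

Under a dimension-free anti-concentration bound, $\opt_\gamma\le\opt+\eps$ for some $\gamma=\gamma(\eps)$, so this is agnostic learning in the usual sense.

Our results do not settle the distribution-free problem. The exponents are also large. The one in Corollary~\ref{cor:sens} is doubly exponential in $K/(\gamma^2\eps^4)$, and Theorem~\ref{th:disj} does not recover the exponent $O(\log(1/\eps))$ of \cite{FK} on product distributions.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

Let $\pi$ have a density that is positive and continuous on an open subset of $\R^N$ and zero elsewhere. Let $\Hs$ be the Hilbert space of functions in $L_2(\pi)$ whose weak gradient on that set is in $L_2(\pi)$. We call $\pi$ a \emph{Poincar\'e distribution} if $\Var f\le\E|\nabla f|^2$ for all $f\in\Hs$. Such a distribution has finite moments of all orders.

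The first three parts of the next fact follow from the Hermite expansion. The last is due to Carbery and Wright \cite{CW}.

\begin{fact}\label{fact:gauss}
The standard Gaussian has the following properties.
\begin{enumerate}
\item It is a Poincar\'e distribution.
\item A polynomial $f$ of degree at most $d$ satisfies $\E|\nabla^jf|^2\le d^j\E f^2$.
\item The projection $f^{\le d}$ of $f\in\Hs$ onto these polynomials satisfies $\E(f-f^{\le d})^2\le\E|\nabla f|^2/d$.
\item A polynomial $f$ of degree at most $d$ with $\E f^2=1$ satisfies $\pr[|f|\le\gamma]=O(d\gamma^{1/d})$.
\end{enumerate}
\end{fact}

\subsection{Agnostic Learning}

Examples $(x,y)$ are drawn independently from a distribution on $\R^n\times\{-1,1\}$ whose marginal on $x$ is $\D$. A hypothesis $h:\R^n\to[0,1]$ predicts $1$ with probability $h(x)$, so its error is $\E|h(x)-(1+y)/2|$. An algorithm \emph{agnostically learns} a class with excess error $\eps$ if, with probability at least $2/3$, its hypothesis has error at most $\opt+\eps$. Here $\opt$ is the infimum of the error over the class. Time bounds count operations on real numbers, and include the time to evaluate $h$.

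For halfspaces we append the coordinate $1$ to $x$ and to $G$, so that every halfspace has the form $\sign\ip wx$. We put
\[
\|w\|_\D^2=\E\ip wx^2,\qquad \opt_\gamma=\inf_{\|w\|_\D=1}\pr[y\ip wx<\gamma].
\]

\subsection{Pseudo-expectations}

Concepts are indexed by a domain $\W=\{w:b_1(w)\le1,\dots,b_s(w)\le1\}$, where the $b_i$ are positive semidefinite quadratic forms. The label of $x$ is the sign of a polynomial $Q_x(w)$ of degree at most two. For halfspaces, $\W$ is the unit ball and $Q_x(w)=\ip wx$. The choice for disjunctions is given in Section~\ref{sec:mix}.

Fix an even integer $t$. A \emph{pseudo-measure} is a linear functional $L$ on polynomials in $w$ of degree at most $t$ such that
\[
L(q^2)\ge0\quad\text{and}\quad L((1-b_i)q^2)\ge0
\]
whenever the argument has degree at most $t$. It is a \emph{pseudo-expectation} if $L(1)=1$. Evaluation at a point of $\W$ is an example. We write $L'\le L$ if $L-L'$ is a pseudo-measure. For both of our domains, $|L(w^\alpha)|\le L(1)$ for every monomial $w^\alpha$.

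Write $f\preceq g$ if $g-f$ is a sum of squares of polynomials in $w$. This implies $L(f)\le L(g)$ when both have degree at most $t$. We use three sources of such inequalities.
\begin{itemize}
\item[(S1)] A nonnegative univariate polynomial, or a nonnegative form in two variables, is a sum of squares.
\item[(S2)] If it is also even in each variable, then substituting the lengths $|U|,|V|$ of vector-valued polynomials gives a sum of squares. Indeed, averaging over sign changes writes it as a sum of terms $a^{2i}b^{2j}q(a^2,b^2)^2$.
\item[(S3)] For a vector $U$ and a matrix $V$, Lagrange's identity gives $|U^TV|^2\preceq|U|^2|V|^2$.
\end{itemize}

A \emph{random polynomial} $U$ is a vector-valued polynomial in $w$ whose coefficients are random variables. For a pseudo-expectation $L$ and an even $m$ with $m\deg U\le t$, define
\[
\|U\|_m=\big(\E L(|U|^m)\big)^{1/m}.
\]
Statements about these quantities are meant to hold for every pseudo-expectation $L$. None of our constructions depends on $L$.

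\begin{fact}\label{fact:norm}
\begin{enumerate}
\item $\|\cdot\|_2$ satisfies the triangle and Cauchy--Schwarz inequalities.
\item $\|U+V\|_m\le2\max(\|U\|_m,\|V\|_m)$.
\item If $\|U\|_p\le A$ and $m\le p$, then $\|U\|_m\le A$.
\item If $\W$ is the unit ball and $U$ is a fixed linear map with $|U(w)|\le|w|$, then $\|U\|_m\le1$.
\end{enumerate}
\end{fact}
\begin{proof}
The form $\E L\ip UV$ is positive semidefinite, which gives part 1. For part 2, use
\[
|U+V|^m\preceq(2|U|^2+2|V|^2)^{m/2}\preceq2^{m-1}(|U|^m+|V|^m).
\]
For part 3, apply (S2) to $a^m\le\frac mpa^p+1-\frac mp$ with $a=|U|/A$. For part 4, write
\[
1-|U|^m=\big((1-|w|^2)+(|w|^2-|U|^2)\big)\sum_{0\le i<m/2}|U|^{2i}.\qedhere
\]
\end{proof}

The following object takes the place of a polynomial approximation.

\begin{definition}
Let $4\le p\le t$ be even. A \emph{$(p,A,\eta)$-truncation of $Q$ at degree $t$} is a real-valued random polynomial $\bar Q$, defined jointly with $x\sim\D$, such that
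\[
\deg\bar Q\le t/p,\qquad\|\bar Q\|_p\le A,\qquad\|Q_x-\bar Q\|_2\le\eta.
\]
\end{definition}

The coefficients of $\bar Q$ may depend on hidden variables and need not be efficiently computable. We will need $p$ to be much larger than $A$, so it is essential that our bounds on $A$ do not depend on $p$.

\section{Approximation on Polynomial Images}

\subsection{Lower Bound on $\ell_1$ Approximation by Polynomials}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $c(z)=\cos(\frac{\sqrt3}2z^2-\frac\pi6)$ and $g(z)=\sign(z)c(z)$. For every integer $j\ge0$,
\[
\E\big[|z|^je^{i\sqrt3z^2/2}\big]=(1-i\sqrt3)^{-(j+1)/2}\E|z|^j=2^{-(j+1)/2}e^{i\pi(j+1)/6}\E|z|^j.
\]
Hence $\E[|z|^jc(z)]=2^{-(j+1)/2}\cos(\pi j/6)\E|z|^j$. Taking $j=3k$ shows that $\E[g(z)x^k]=0$ for odd $k$. The same holds for even $k$, because $g$ is odd. Taking $j=0$ gives $\E[g(z)\sign(x)]=1/\sqrt2$. Since $|g|\le1$,
\[
\E|\sign(x)-q(x)|\ge\E[g(z)(\sign(x)-q(x))]=1/\sqrt2.\qedhere
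\]
\end{proof}

\subsection{Upper Bound}

We first show that a subgaussian random polynomial can be clipped.

\begin{lemma}\label{lem:clip}
Let $p$ be a positive multiple of $4$, let $\sigma\ge1$, and let $0<\eta\le1$. Suppose that $\deg U\le t/(p(p+1))$ and that $\|U\|_m\le\sigma\sqrt m$ for all even $m\le p(p+1)$. Then there is a random polynomial $\bar U$ with
\[
\deg\bar U\le t/p,\qquad\|\bar U\|_p\le40\sigma^2/\eta,\qquad\|U-\bar U\|_4\le\eta.
\]
Its coefficients are polynomials in the coefficients of $U$.
\end{lemma}
\begin{proof}
Let $k=p+1$ and $S(u)=T_k(u/k)$, where $T_k$ is the Chebyshev polynomial. Since $k\equiv1\pmod4$, the polynomial $S$ is odd and equals $\sin(k\arcsin(u/k))$ on $[-k,k]$.

For $|u|\le1$ we have $|S(u)-u|\le|u|^3/k^2+|u|^3/6\le u^2$. For $1\le|u|\le k$ we have $|S(u)-u|\le1+|u|\le2u^2$. For $|u|\ge k$ we have $|S(u)|\le(2|u|/k)^k$. Thus, for every real $u$,
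\begin{equation}\label{eq:S}
S(u)^p\le1+(2u/k)^{kp},\qquad(S(u)-u)^4\le16u^8+8(2u/k)^{4k}.
\end{equation}

Put $a=20\sigma^2/\eta$ and $\bar U=a\,S(|U|/a)\,U/|U|$. As $S$ is odd, this is a polynomial of degree $k$ in $U$. By (S2), we may substitute $u=|U|/a$ into \eqref{eq:S} and apply $\E L$. Both $\|U\|_{kp}$ and $\|U\|_{4k}$ are at most $\sigma k$. Therefore
\begin{align*}
\|\bar U\|_p^p&\le a^p\big(1+(2\sigma/a)^{kp}\big)\le(2a)^p,\\
\|U-\bar U\|_4^4&\le a^4\big(16\cdot8^4(\sigma/a)^8+8(2\sigma/a)^{4k}\big)\le2^{17}\sigma^8/a^4\le\eta^4.\qedhere
\end{align*}
\end{proof}

Next we define an approximate inverse of the gradient. Let $z$ be drawn from a Poincar\'e distribution $\pi$, and fix $\lambda>0$. For a vector field $V\in L_2(\pi;\R^N)$, the Riesz representation theorem gives a unique $u\in\Hs$ such that
\begin{equation}\label{eq:weak}
\lambda\E[u\psi]+\E\ip{\nabla u}{\nabla\psi}=\E\ip V{\nabla\psi}\qquad\text{for all }\psi\in\Hs.
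\end{equation}
Write $u=\I_\lambda V$. We apply this linear operator to matrix fields row by row, and to random polynomials coefficient by coefficient. It does not increase the degree in $w$. All gradients are taken in $z$.

\begin{lemma}\label{lem:integrate}
Let $F$ and $V$ be random polynomials whose coefficients are functions of $z$. Whenever the norms are defined, the following hold.
\begin{enumerate}
\item If the coefficients of $F$ are in $\Hs$, then $\|F-\E F-\I_\lambda\nabla F\|_2\le\lambda\|F\|_2$.
\item If the coefficients of $V$ have finite moments of all orders, then so do those of $\I_\lambda V$, and
\[
\|\I_\lambda V\|_m\le\sqrt{m/(4\lambda)}\;\|V\|_m.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, first let $f\in\Hs$ be a scalar function of mean zero. Put $u=\I_\lambda\nabla f$ and $r=f-u$. Taking $\psi=1$ in \eqref{eq:weak} gives $\E r=0$. Taking $\psi=r$ gives
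\[
\E r^2\le\E|\nabla r|^2=\lambda\E[ur]\le\lambda\E[fr],
\]
and so $\E r^2\le\lambda^2\E f^2$. In general, $L(|F|^2)$ is a sum of squares of fixed linear combinations of the coefficients of $F$. Apply the scalar bound to each combination after subtracting its mean.

For part 2, put $u=\I_\lambda V$. We first check integrability at a fixed real $w$. For $\delta>0$, let
\[
\theta=\Big(\frac{|u|^2}{1+\delta|u|^2}\Big)^{(m-2)/2}.
\]
The map $u\mapsto\theta u$ is smooth. Its Jacobian $J$ is bounded and symmetric, with eigenvalues in $[\theta,m\theta]$. We may therefore use the coordinates of $\theta u$ as test functions in \eqref{eq:weak}. Since $2\ip V{J\nabla u}\le\ip V{JV}+\ip{\nabla u}{J\nabla u}$, we obtain
\[
2\lambda\E[\theta|u|^2]+\E[\theta|\nabla u|^2]\le m\E[\theta|V|^2]\le\lambda\E[\theta|u|^2]+C_{m,\lambda}\E|V|^m.
\]
For the last inequality, split according to whether $m|V|^2\le\lambda|u|^2$, and use $\theta\le|u|^{m-2}$ when it fails. Letting $\delta\to0$ shows that $|u|^m$ and $|u|^{m-2}|\nabla u|^2$ are integrable for every even $m$. By dominated convergence, the coordinates of $|u|^{m-2}u$ lie in $\Hs$. The coefficients of a polynomial are linear combinations of finitely many of its values, so all coefficients below are integrable as well.

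Now test \eqref{eq:weak} against $|u|^{m-2}u$. With $D=\nabla u$, this gives the following identity of polynomials in $w$:
\[
\lambda\E|u|^m=\E\Big[|u|^{m-2}\ip{V-D}D+(m-2)|u|^{m-4}\ip{u^T(V-D)}{u^TD}\Big].
\]
The second term is absent when $m=2$. For each $z$, completing the square and using (S3) gives
\[
\ip{V-D}D\preceq\tfrac14|V|^2,\qquad\ip{u^T(V-D)}{u^TD}\preceq\tfrac14|u^TV|^2\preceq\tfrac14|u|^2|V|^2.
\]
The multipliers $|u|^{m-2}$ and $|u|^{m-4}$ are sums of squares. So, with $c^2=m/(4\lambda)$,
\[
\|u\|_m^m\le\E L\big(|u|^{m-2}|cV|^2\big)\le\frac{m-2}m\|u\|_m^m+\frac2m\|cV\|_m^m.
\]
The last step applies (S2) to the arithmetic--geometric mean inequality. Rearranging proves part 2.
\end{proof}

We now alternate the two operations.

\begin{theorem}\label{th:trunc}
Let $\W$ be the unit ball, and let $z$ have a Poincar\'e distribution. Let $F(w,z)$ be vector-valued, linear in $w$, and polynomial of degree at most $d$ in $z$. Suppose that $\E|\nabla^jF(w,z)|^2\le|w|^2$ for all $w$ and all $0\le j\le d$. Let $0<\eta\le1/2$, let $p$ be a positive multiple of $4$, and let $t\ge(p+1)^{2^d}-1$. Then there is a random polynomial $\bar F$ with
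\[
\deg\bar F\le t/p,\qquad\|\bar F\|_p\le\eta^{-c_d},\qquad\|F-\bar F\|_2\le\eta,
\]
where $c_d=\frac{11}7(8^d-1)$. Its coefficients are functions of $z$ with finite moments of all orders.
\end{theorem}
\begin{proof}
We use induction on $d$. If $d=0$, take $\bar F=F$ and apply Fact~\ref{fact:norm}(4).

For $d\ge1$, apply the induction hypothesis to $V=\nabla F$, with accuracy $\eta^2/4$ and moment order $p'=p(p+1)$. This is allowed because $p'+1\le(p+1)^2$. Since $\eta^2/4\ge\eta^4$, we obtain $\bar V$ with
\[
\deg\bar V\le t/p',\qquad\|\bar V\|_{p'}\le A':=\eta^{-4c_{d-1}},\qquad\|V-\bar V\|_2\le\eta^2/4.
\]
Set $\lambda=\eta/3$ and $U=\E F+\I_\lambda\bar V$, so that $\deg U\le t/p'$. The quadratic form $|w|^2-\E|F|^2$ is positive semidefinite, and hence $\|F\|_2\le1$. The two parts of Lemma~\ref{lem:integrate} give
\[
\|F-U\|_2\le\lambda\|F\|_2+\frac{\|V-\bar V\|_2}{\sqrt{2\lambda}}\le\frac{2\eta}3.
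\]
We also have $|\E F|\le|w|$. For even $m\le p'$, Fact~\ref{fact:norm} and Lemma~\ref{lem:integrate} therefore give
\[
\|U\|_m\le2\max\Big(1,\sqrt{3m/(4\eta)}\,A'\Big)\le\sigma\sqrt m,\qquad\text{where }\sigma=2A'/\sqrt\eta.
\]
Let $\bar F$ be the result of applying Lemma~\ref{lem:clip} to $U$ with accuracy $\eta/3$. Then $\|F-\bar F\|_2\le\eta$, and
\[
\|\bar F\|_p\le480A'^2/\eta^2\le\eta^{-8c_{d-1}-11}=\eta^{-c_d}.\qedhere
\]
\end{proof}

\section{Approximation on Mixtures of Product Distributions}\label{sec:mix}

For disjunctions we use one variable $w_\ell$ for each of the $2n$ literals. Given $\Lambda\ge1$ and numbers $\hat\mu_\ell\in[\mu_\ell,1]$, define
\begin{equation}\label{eq:disj}
\W=\Big\{w:\ w_\ell^2\le1\text{ for all }\ell,\quad\sum_\ell\hat\mu_\ell w_\ell^2\le\Lambda\Big\},\qquad Q_x(w)=\sum_\ell\ell(x)w_\ell^2-\frac12.
\end{equation}
If $w$ is the indicator vector of a set of literals, then $|Q_x(w)|\ge1/2$ and the sign of $Q_x(w)$ gives their disjunction.

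\begin{lemma}\label{lem:mix}
Let $\D$ be a $\kappa$-moderate mixture, and let $0<\eta\le1$. There is an $A=\poly(\kappa\Lambda/\eta)$ such that, for every positive multiple $p$ of $4$, the polynomial $Q$ has a $(p,A,\eta)$-truncation at degree $t=2p(2p+1)$.
\end{lemma}
\begin{proof}
Put $\delta=\eta^2/(8\Lambda)$ and $H=\sqrt\kappa/\delta$. Given $z$ and $x$, keep each true literal $\ell$ independently with probability $\min(1,H\mu_\ell/\rho_\ell(z))$. Let $\xi_\ell$ indicate that $\ell$ is true and kept, and let $\zeta_\ell=\ell(x)-\xi_\ell$. With $U=(\xi_\ell w_\ell)_\ell$, we have
\[
Q_x=|U|^2-\frac12+\sum_\ell\zeta_\ell w_\ell^2.
\]
Given $z$, literals of different variables are independent, and complementary literals are never both true. Also, every monomial in the $w_\ell^2$ is a square. Thus $L$ respects coefficientwise inequalities between polynomials in the $w_\ell^2$.

First consider the discarded literals. We have $\E[\zeta_\ell\mid z]=(\rho_\ell-H\mu_\ell)_+\le\rho_\ell^2/(H\mu_\ell)$, whose $L_2$ norm is at most $\delta\mu_\ell$. Hence $\E\zeta_\ell\le\delta\mu_\ell$, and $\E[\zeta_\ell\zeta_{\ell'}]\le\delta^2\mu_\ell\mu_{\ell'}$ for $\ell\ne\ell'$. The constraints defining $\W$ now give
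\[
\Big\|\sum_\ell\zeta_\ell w_\ell^2\Big\|_2^2\le\delta\Lambda+(\delta\Lambda)^2\le\eta^2/4.
\]

For the kept literals, expanding the power gives
\[
\E L(|U|^{2j})\le\sum_{\ell_1,\dots,\ell_j}L(w_{\ell_1}^2\cdots w_{\ell_j}^2)\prod_{\ell\in\{\ell_1,\dots,\ell_j\}}H\mu_\ell.
\]
Sum over the last index. Each of the fewer than $j$ repeated values contributes a factor of at most $1$, by the constraint $w_\ell^2\le1$. The new values together contribute a factor of at most $H\Lambda$. Iterating bounds the sum by $(j+H\Lambda)^j$. Thus $\|U\|_m\le\sigma\sqrt m$ for even $m\le t$, where $\sigma=\sqrt{H\Lambda}$.

Apply Lemma~\ref{lem:clip} with moment order $2p$ and accuracy $\eta_1=\eta/(10\sigma)$. Put $\bar Q=|\bar U|^2-1/2$. Then $\deg\bar Q\le t/p$ and $\|\bar Q\|_p\le2(40\sigma^2/\eta_1)^2$. Finally, let $Y=U-\bar U$, so that $|U|^2-|\bar U|^2=2\ip UY-|Y|^2$. By (S3) and Cauchy--Schwarz,
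\[
\big\||U|^2-|\bar U|^2\big\|_2\le2\|U\|_4\|Y\|_4+\|Y\|_4^2\le4\sigma\eta_1+\eta_1^2\le\eta/2.\qedhere
\]
\end{proof}

\section{Agnostic Learning of Halfspaces and Disjunctions}

\subsection{Learning from a Hidden Truncation}

Let $(\W,Q)$ be either of our two settings, and fix a margin $\gamma\in(0,1)$. For disjunctions we take $\gamma=1/4$. Call $(x,y)$ \emph{admissible} if $yQ_x(w)\ge2\gamma$ for some $w\in\W$. For halfspaces this means $|x|\ge2\gamma$. For disjunctions every pair is admissible.

Given a pseudo-expectation $L$, the \emph{score} $s_L(x,y)$ of an admissible pair is the maximum of $L'(1)$ over all pseudo-measures $L'\le L$ such that
\begin{equation}\label{eq:score}
L'\big((yQ_x-\gamma)q^2\big)\ge0\qquad\text{whenever the argument has degree at most }t.
\end{equation}
Other pairs have score $0$. Scores lie in $[0,1]$. If $L$ is evaluation at a point $w\in\W$ with $yQ_x(w)\ge2\gamma$, then the score is $1$.

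The next lemma says that a pseudo-expectation can rarely claim credit for both labels.

\begin{lemma}\label{lem:overlap}
There is an absolute constant $C$ with the following property. Let $0<\eps<1$ and $A\ge1$, put $\eta=\gamma\eps^2$, and let $k\ge C(A/\gamma)^2\ln(2A/\eta)$ be odd. If $Q$ has a $(4k,A,\eta)$-truncation at degree $t$, then every pseudo-expectation $L$ satisfies
\[
\E_{x\sim\D}\big(s_L(x,1)+s_L(x,-1)-1\big)_+\le11\eps.
\]
\end{lemma}
\begin{proof}
Put $B=4A$. Let $\phi$ be the polynomial of degree at most $k$ given on $[-B,B]$ by
\[
\phi(u)=\pr\Big[\mathrm{Bin}\Big(k,\frac12+\frac u{2B}\Big)>\frac k2\Big],
\]
and let $r(u)=1-\phi(u)=\phi(-u)$. By Hoeffding's inequality, $r(u)\le\delta:=\exp(-k\gamma^2/(8B^2))$ on $[\gamma/2,B]$. For $|u|\ge B$, the extremal property of Chebyshev polynomials bounds $|\phi(u)|$ and $|r(u)|$ by $(2|u|/B)^k$. Let $\tau(u)=(2u/B)^{4k}$. The following inequalities therefore hold for all real $u$:
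\begin{align}
\phi^2+r^2&\le1+\tau,& r^4&\le1+\tau,\label{eq:u1}\\
(u-\gamma/2)r^2&\le B(\delta+\tau),& 1&\le\phi^2+\eps+r^2/\eps.\label{eq:u2}
\end{align}
The last one follows from $1=\phi^2+2r-r^2$. By (S1), each may be used under a pseudo-measure after substituting $\pm\bar Q$ for $u$.

Fix $x$, the coefficients of $\bar Q$, and a label $y$. Let $L'\le L$ be a pseudo-measure satisfying \eqref{eq:score}. Put $u=y\bar Q$ and $e=y(Q_x-\bar Q)$, and evaluate $\phi,r,\tau$ at $u$. Taking $q=r$ in \eqref{eq:score} gives
\[
\frac\gamma2L'(r^2)\le L'\big((u-\gamma/2)r^2\big)+L'(er^2).
\]
Now use \eqref{eq:u1}, \eqref{eq:u2}, the inequality $er^2\preceq\frac\eta2r^4+\frac{e^2}{2\eta}$, and $L'\le L$. We obtain
\begin{equation}\label{eq:Delta}
\frac\gamma2L'(r^2)\le\Delta:=L\Big(B(\delta+\tau)+\frac\eta2(1+\tau)+\frac{e^2}{2\eta}\Big).
\end{equation}
All polynomials used here have degree at most $t$. The quantities $\Delta$ and $L(\tau)$ are nonnegative and depend on neither $y$ nor $L'$. The truncation gives $\E L(\tau)\le2^{-4k}$ and $\E L(e^2)\le\eta^2$. Hence $\E\Delta\le2\eta$ if $C$ is large enough.

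By the last inequality in \eqref{eq:u2},
\[
L'(1)\le L\big(\phi(y\bar Q)^2\big)+\eps+\frac{2\Delta}{\gamma\eps}.
\]
Maximize over $L'$, sum over the two labels, and use \eqref{eq:u1}. This gives
\[
s_L(x,1)+s_L(x,-1)-1\le L(\tau)+2\eps+\frac{4\Delta}{\gamma\eps}.
\]
The right side is nonnegative and has expectation at most $11\eps$.
\end{proof}

\begin{theorem}\label{th:learn}
Under the hypothesis of Lemma~\ref{lem:overlap}, there is an algorithm that is given only $\W,\gamma,\eps,t$ and random examples, runs in time $\poly(n^t/\eps)$, and has the following guarantee. For every fixed $w^*\in\W$, with probability at least $0.99$ its hypothesis has error at most $\pr[yQ_x(w^*)<2\gamma]+16\eps$.
\end{theorem}
\begin{proof}
Let $M=n^{O(t)}$ be the number of monomials of degree at most $t$. Let $L_0$ be expectation under the uniform distribution on the ball of radius $1/2$, which lies inside $\W$. The matrices of the forms $L_0(q^2)$ and $L_0((1-b_i)q^2)$ have least eigenvalue at least $2^{-\poly(M)}$. So every functional whose moments are within some $\beta=2^{-\poly(M)}$ of those of $L_0$ is a pseudo-measure. The algorithm has three steps.
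\begin{enumerate}
\item Draw $\poly(M/\eps)$ examples. Find a pseudo-expectation $L$ whose average score on them is within $\eps$ of the maximum.
\item Round the nonconstant moments of $(1-\eps)L+\eps L_0$ to multiples of $\eps\beta/2$. Call the result $\hat L$.
\item Output $h(x)=s_{\hat L}(x,1)$, evaluated to accuracy $\eps$.
\end{enumerate}

Step 1 is a semidefinite program in $L$ and one functional $L'$ for each admissible example. Its feasible region is bounded. In both settings, an admissible pair has an explicit ball of constant radius in the interior of the unit ball on which $yQ_x\ge3\gamma/2$. The functional $L_0$, together with small multiples of the uniform measures on these balls, is strictly feasible with slack $2^{-\poly(M)}$, after the constraints \eqref{eq:score} are normalized. The ellipsoid method therefore applies. The choice of $\beta$ ensures that
\[
\hat L\ge(1-\eps)L+\tfrac\eps2L_0,
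\]
so the same argument applies to Step 3.

If $L'$ is feasible for $s_L(x,y)$, then $(1-\eps)L'$ is feasible for $s_{\hat L}(x,y)$. Hence $s_{\hat L}\ge s_L-\eps$ everywhere. There are at most $2^{\poly(M/\eps)}$ possible values of $\hat L$. By Hoeffding's inequality and a union bound, with probability $0.99$ all their average scores are within $\eps$ of their expectations, and so is the frequency of the event $yQ_x(w^*)\ge2\gamma$. Evaluation at $w^*$ is a candidate in Step 1. It follows that
\[
\E s_{\hat L}(x,y)\ge\pr[yQ_x(w^*)\ge2\gamma]-4\eps.
\]

Up to the evaluation error, $h$ is correct with probability $s_{\hat L}(x,1)$ when $y=1$, and with probability $1-s_{\hat L}(x,1)$ when $y=-1$. In both cases this is at least
\[
s_{\hat L}(x,y)-\big(s_{\hat L}(x,1)+s_{\hat L}(x,-1)-1\big)_+.
\]
Lemma~\ref{lem:overlap} completes the proof.
\end{proof}

\subsection{Halfspaces}

We prove a general statement that allows any Poincar\'e distribution for the hidden variables, as well as a small error in the model.

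\begin{theorem}\label{th:general}
Let $0<\gamma,\eps\le1/2$ and $\kappa\ge1$, and put $\eta=\gamma\eps^2/16000$. Suppose that $x\sim\D$ has finite second moments and is defined jointly with a variable $z$ that has a Poincar\'e distribution. Suppose also that some polynomial map $G$ of degree at most $d$ satisfies, for all $w$ and all $0\le j\le d$,
\[
\E\ip w{x-G(z)}^2\le\eta^2\|w\|_\D^2,\qquad\E|\nabla^j\ip w{G(z)}|^2\le\kappa^2\|w\|_\D^2.
\]
Then an algorithm that is given only $d,\kappa,\gamma,\eps$ and random examples achieves error $\opt_\gamma+\eps$ with probability at least $2/3$. It runs in time $n^{O(t)}$, where $t=(\kappa/(\gamma\eps))^{O(16^d)}$.
\end{theorem}
\begin{proof}
The hypotheses are preserved by linear changes of coordinates. Suppose first that $\|w\|_\D\le|w|$ for all $w$. Apply Theorem~\ref{th:trunc} to $F=\ip w{G(z)}/\kappa$ with accuracy $\eta/\kappa$. The first hypothesis gives $\|Q_x-\kappa F\|_2\le\eta$. Thus $\bar Q=\kappa\bar F$ is a $(p,A,2\eta)$-truncation at degree $(p+1)^{2^d}-1$, where
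\[
A=(\kappa/\eta)^{O(8^d)}
\]
does not depend on $p$.

We next show how to find such coordinates. Let $\Sigma=\E xx^T$. For the analysis, apply the preceding paragraph with $p=4$, in coordinates where $\Sigma$ is the identity on its range. Evaluating at $w$ shows that, if $\|w\|_\D=1$, then $q=\ip wx$ is within $1/8$ in $L_2$ of a random variable $\bar q$ with $\E\bar q^4\le A^4$. For $R=2A^2$, we have
\[
(|q|-R)_+\le|q-\bar q|+\bar q^2/(4R).
\]
The right side has $L_2$ norm at most $1/4$, so $\E\min(q^2,R^2)\ge9/16$.

The sets $\{x:|\ip wx|>\theta\}$ have VC dimension $O(n)$. With probability $0.99$, a sample of size $O(nR^4)$ estimates all their probabilities to within $1/(16R^2)$. Integrating over the threshold shows that the empirical second moment matrix $\hat\Sigma$ then satisfies $w^T\hat\Sigma w\ge\|w\|_\D^2/2$ for all $w$. In particular, $\hat\Sigma$ and $\Sigma$ have the same range.

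Fix in advance a vector $w^*$ with $\|w^*\|_\D=1$ and $\pr[y\ip{w^*}x<\gamma]\le\opt_\gamma+\eps/20$. By Markov's inequality, $(w^*)^T\hat\Sigma w^*\le50$ with probability $0.98$. The algorithm replaces $x$ by $(2\hat\Sigma)^{-1/2}x$ on the range of $\hat\Sigma$. In the new coordinates, $\|w\|_\D\le|w|$ for every $w$, and $w^*/10$ lies in the unit ball.

Now apply Theorem~\ref{th:learn} to fresh examples, with margin $\gamma/20$, accuracy $\eps/20$, and comparison vector $w^*/10$. The required truncation error is $(\gamma/20)(\eps/20)^2=2\eta$. The required moment order is $p=\poly(A/\eta)$, so $t=(p+1)^{2^d}-1$ has the stated size. The error is at most $\opt_\gamma+17\eps/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Fact~\ref{fact:gauss}, the hypotheses of Theorem~\ref{th:general} hold with $x=G(z)$ and $\kappa=d^{d/2}$. A halfspace with $\|w\|_\D=0$ is almost surely constant, so it can be replaced by one with $\|w\|_\D=1$. The Carbery--Wright inequality then gives $\opt_\gamma\le\opt+O(d\gamma^{1/d})$. Take $\gamma=(c\eps/d)^d$ for a small constant $c$, and apply Theorem~\ref{th:general} with accuracy $\eps/2$.
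\end{proof}

The proof also yields an approximating basis in the sense of \cite{FK}. Use coordinates in which $\Sigma$ is the identity, and let $L$ in Lemma~\ref{lem:overlap} be evaluation at a unit vector $w$. When $|Q_x(w)|\ge\gamma$, inequality \eqref{eq:Delta} applies with $L'=L$ and $y=\sign\,Q_x(w)$. Together with \eqref{eq:u1}, it gives
\[
\E\big|\mathbf 1[Q_x(w)>0]-\phi(\bar Q(w))\big|\le2\eps+\sqrt{2\pr[|Q_x(w)|<\gamma]}.
\]
Replacing each coefficient of $\phi(\bar Q)$ by its conditional expectation given $x$ does not increase this error. The span of these $n^{O(t)}$ functions of $x$ therefore approximates every halfspace in $\ell_1$ distance on $\D$.

\begin{proof}[Proof of Corollary~\ref{cor:ptf}]
Let $f=\Phi(\sign\,q_1,\dots,\sign\,q_r)$. We may assume that $\E q_i(x)^2=1$ for each $i$. By the Carbery--Wright and Markov inequalities, with probability $1-\eps/2$ we have $\gamma\le|q_i(x)|\le R$ for all $i$, where $\gamma$ and $R$ depend only on $d,k,r,\eps$. On this compact subset of $\R^r$ the function $\Phi\circ\sign$ is continuous. By the Weierstrass theorem, it agrees there with the sign of a polynomial of constant degree.

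Thus $f$ is $\eps/2$-close to a polynomial threshold function of some constant degree $k'$. Such a function is a halfspace over the vector of monomials of degree at most $k'$. That vector is a polynomial image of $z$ of degree at most $dk'$, so Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sens}]
Let $\eta$ be as in Theorem~\ref{th:general}, and let $d=\lceil K/\eta^2\rceil$. By Fact~\ref{fact:gauss}, the map $G^{\le d}$ satisfies the hypotheses of that theorem with $\kappa=d^{d/2}$.
\end{proof}

\subsection{Disjunctions}

\begin{proof}[Proof of Theorem~\ref{th:disj}]
Using $O(n^2\log n)$ examples, compute estimates that with high probability satisfy $\mu_\ell\le\hat\mu_\ell\le\min(1,\mu_\ell+1/n)$. Let $S$ be the set of literals of an optimal disjunction, omitting those with $\mu_\ell=0$. Unless the disjunction is the constant $1$, we may assume that these literals belong to different variables. Write $\mu(S)=\sum_{\ell\in S}\mu_\ell$ and $\rho(S)=\sum_{\ell\in S}\rho_\ell$.

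If $\mu(S)\ge\kappa/\eps$, then by Cauchy--Schwarz the disjunction is false with probability at most
\[
\E e^{-\rho(S)}\le\E\frac1{\rho(S)}\le\frac1{\mu(S)^2}\sum_{\ell\in S}\E\frac{\mu_\ell^2}{\rho_\ell}\le\frac\kappa{\mu(S)}\le\eps.
\]
In this case the constant $1$ has excess error at most $\eps$.

Otherwise, the indicator vector of $S$ lies in the domain \eqref{eq:disj} with $\Lambda=\kappa/\eps+1$. Lemma~\ref{lem:mix} supplies the truncation required by Theorem~\ref{th:learn}, with $\gamma=1/4$ and $t=\poly(\kappa/\eps)$. We obtain a hypothesis with excess error at most $16\eps$. The algorithm compares this hypothesis with the constant $1$ on a fresh sample and returns the better one. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
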